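# A Sharp Threshold for Error Inequality under Competition in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Elzayn and Fish showed that two firms competing on accuracy can treat a small consumer group more unequally than a monopolist does. Their theorem concerns interior pure equilibria of a duopoly with proportional demand. We determine error inequality, up to constant factors, for any number of firms and in every correlated equilibrium, including mixed equilibria and those in which firms exit. First, we bound each group's error under nonparametric assumptions on demand. Then, we prove matching lower bounds, which exhibit a threshold. With learning rate $q$, competition exponent $\rho$, identical firms and free entry, inequality grows as the ratio of market sizes to the power $1/q$ if $\rho>q$, $1/(2q)$ if $\rho=q$, and $0$ if $\rho<q$. In the last case the error ratio tends to exactly one. Finally, we show that an error ceiling can greatly improve accuracy below the threshold, but only by a constant factor above it.

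## 1 Introduction

A learned model may serve one group worse than another because data about that group is less profitable to collect. Elzayn and Fish [7] formalized this for firms whose error falls as $M^{-1/q}$ with $M$ samples. Between otherwise identical groups of market sizes $\mu_A>\mu_B$, their monopolist produces the error ratio $(\mu_A/\mu_B)^{1/(q+1)}$. Their main theorem gives the larger ratio $(\mu_A/\mu_B)^{1/q}$ for a duopoly. It assumes an interior pure equilibrium, which can exist only if $\rho\le 2q$, and it does not address entry. Related work studies data acquisition by duopolists [6], balanced data production [5], and the welfare and fairness of competing classifiers [12, 13].

Proportional demand defines a Tullock contest [17], so the closest mathematics comes from contest theory and industrial organization. Sutton [16] explained how escalating quality investment keeps large markets concentrated, and Berry and Waldfogel [3] studied the consequences for quality. For symmetric pure equilibria, Schmalensee [15] found three regimes of concentration, according to whether the contest exponent is below, at, or above one. Our threshold and our zero-profit equation are his. Beyond pure strategies, results are available for two players [9], for symmetric equilibria with entry [10], and for all-pay auctions [2]. Uniqueness results that allow correlation cover socially concave games [8] and classes of two-player contests with a strict pure equilibrium [14].

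Entry costs and large exponents destroy both concavity and uniqueness. This matters for fairness, since two groups may be served in different equilibria. Our contribution is a law for the error that consumers receive in *every* equilibrium, with constants independent of the number of firms. For firms with equal data costs, it is uniform across the threshold and up to winner-take-all demand. Away from the threshold, it also allows unequal costs and needs no functional form for demand.

## 2 Modeling Framework

There are $n\ge2$ firms and finitely many groups. For each group $g$, Firm $i$ either stays out, paying nothing and serving nobody, or offers an error $\epsilon_{gi}\in(0,1]$. As in [7], its profit is

$$\pi_i=\sum_{g\text{ served by }i}\left(\mu_gD_{gi}-\phi_{gi}-\gamma_{gi}/\epsilon_{gi}^q\right),$$

where $q>0$ and the share $D_{gi}$ depends on the offers made to group $g$. Let $\gamma_g=\min_i\gamma_{gi}>0$ and $\phi_g=\min_i\phi_{gi}\ge0$, with $\phi_g+\gamma_g\le\mu_g$. We fix a constant $\kappa\ge2$ and assume $\gamma_{gi}\le\kappa\gamma_g$ and $\phi_{gi}\le\kappa\phi_g$. Costs may differ arbitrarily between groups.

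By an *equilibrium* we mean a correlated equilibrium [1]: a distribution over action profiles under which no firm gains by replacing its action with a Borel function of that action. Every pure or mixed Nash equilibrium qualifies. We write $\hat\epsilon_g$ for the error received by a random consumer in group $g$, with $\hat\epsilon_g=1$ if nobody serves the group.

When discussing one group we drop the subscript $g$ and measure money in units of $\mu$. Put

$$f=\phi/\mu,\qquad \ell=\gamma/\mu,\qquad x_i=\gamma/(\mu\epsilon_i^q),$$

with $x_i=0$ for a firm that stays out. We call $x_i\in\{0\}\cup[\ell,\infty)$ the firm's *investment*. An active firm pays $f_i+c_ix_i$, where $f_i\in[f,\kappa f]$ and $c_i\in[1,\kappa]$.

Shares are Borel functions $D_i(x)\ge0$. To allow discontinuities, for $x_i>0$ we define

$$\partial D_i(x)=\liminf_{k\to\infty}k\left[D_i\big((1+1/k)x_i,x_{-i}\big)-D_i(x)\right].$$

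This equals the derivative in $\log x_i$ wherever that derivative exists. We assume throughout:

* **(D1) Coverage.** Inactive firms have share zero, shares sum to one if any firm is active, and $D_i$ is nondecreasing in $x_i$.
* **(D2) Imitation.** If $j\ne i$ and $y\ge x_i>0$, then $D_j(y,x_{-j})\ge D_i(x)/\kappa$.
* **(D3) Responsiveness.** For a given $r\in(0,2]$, every active firm has
$$\partial D_i\ge D_i(1-D_i)/\kappa\qquad\text{and}\qquad \partial D_i\ge rD_i-\kappa D_i^2.$$

Thus $r$ is a lower bound on the elasticity of a small firm's share with respect to its data. *Proportional demand*, $D_i=\epsilon_i^{-\rho}/\sum_{j\text{ active}}\epsilon_j^{-\rho}$, satisfies these assumptions whenever $\rho\ge q/\kappa$. For it we always take $r=\min\{\rho/q,2\}$. Appendix A.1 verifies this, gives other examples, and discusses existence of equilibria.

## 3 Monopoly

Our point of comparison is the monopolist of [7], who faces linear demand $\alpha_g-\beta_g\epsilon_g$. At an interior optimum it chooses

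$$\epsilon_g^M=\left(\frac{q\gamma_g}{\mu_g\beta_g}\right)^{1/(q+1)}.$$

We say a market has *inequality exponent* $a$ if the error ratio between groups that differ only in size has order $(\mu_A/\mu_B)^a$. The monopoly exponent is $1/(q+1)$, and the duopoly exponent of [7] is $1/q$.

## 4 Competition

Let $z$ be the larger root of $z(1-r+rz)=f$. Under proportional demand with $\rho\le2q$, this is the break-even share of a firm satisfying its first-order condition. Define

$$s=\max\{1/n,\ \ell,\ z\},\qquad \epsilon^*=\left(\frac{\gamma}{\mu s}\right)^{1/q}.\tag{1}$$

The next two lemmas show that $\epsilon^*$ is the typical error. All proofs are in Appendix A.2.

**Lemma 1 (Upper Bound on Error).** *There is $C=C(\kappa)$ such that, in every equilibrium and for every $T>0$,*

$$\Pr[\hat\epsilon\ge T\epsilon^*]\le C\left(T^{-q}+\phi/\mu\right).$$

**Lemma 2 (Lower Bound on Error).** *There is $C=C(\kappa,q)$ such that $\Pr[\hat\epsilon\ge\epsilon^*/C]\ge3/4$ in every equilibrium, provided at least one of the following holds:*

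* *(a) $n\le\kappa$ or $r\ge1+1/\kappa$;*
* *(b) $D_i(\lambda x_i,x_{-i})\le\kappa\lambda^{1-1/\kappa}D_i(x)$ for all $i$, all $x$ and all $\lambda\ge1$;*
* *(c) demand is proportional and all firms have the same data cost $\gamma_i$.*

Conditions (a) and (b) cover increasing and decreasing returns to data. For suitable $\kappa$, they include proportional demand with unequal firms and any fixed $\rho\ne q$. Condition (c) covers the threshold and its neighborhood. Together the lemmas give our main result.

**Theorem 1 (Inequality in Every Equilibrium).** *There is $C=C(\kappa,q)$ with the following property. Suppose each group satisfies one of (a)–(c) and has $\mu_g\ge C\phi_g$. Then for every $n\ge2$ and every equilibrium, any median of $\hat\epsilon_g$ lies in $[\epsilon_g^*/C,\ C\epsilon_g^*]$. Hence, within a factor $C^2$,*

$$\frac{\operatorname{med}\hat\epsilon_g}{\operatorname{med}\hat\epsilon_{g'}}\asymp\left(\frac{\gamma_g\,\mu_{g'}\,s_{g'}}{\gamma_{g'}\,\mu_g\,s_g}\right)^{1/q}.$$

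*If $q>1$, the mean error also satisfies $\epsilon_g^*/C\le\mathbb E\hat\epsilon_g\le C(\epsilon_g^*+\phi_g/\mu_g)$.*

For $n=2$ we have $s\in[1/2,1]$. So the exponent $1/q$ of [7] holds in all equilibria and for all demand systems satisfying (D1)–(D3).

For larger $n$, the table evaluates (1) under proportional demand with fixed $\rho$, taking data costs equal when $\rho=q$. The last column concerns large groups with common costs and *free entry*, meaning $\phi>0$ and $n\ge\mu_g/\phi$ for each group.

| Regime | Order of $(\operatorname{med}\hat\epsilon)^q$ | Inequality exponent under free entry |
|---|---|---|
| $\rho>q$ | $\gamma/\mu$ | $1/q$ |
| $\rho=q$ | $\gamma/(\mu/n+\gamma+\sqrt{\phi\mu})$ | $1/(2q)$ |
| $\rho<q$ | $\gamma/(\mu/n+\gamma+\phi)$ | $0$ |

For $q>1$, free entry therefore has a worse exponent than the monopoly benchmark exactly when $\rho>q$. In that regime no number of competitors helps. The first row also holds for winner-take-all demand, and for consumers who observe log error with Gaussian noise of any fixed variance (Appendix A.1).

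Below the threshold we can identify the constant. For use in Section 5, we allow a ceiling $\epsilon_i\le\chi$ on active firms. The unregulated market has $\chi=1$.

**Theorem 2 (Equalization by Entry).** *Suppose identical firms face proportional demand with $r=\rho/q\in(0,1)$ and a ceiling $\chi\in(0,1]$. Let*

$$\epsilon^\circ=\min\left\{\chi,\ \left(\frac{n\gamma}{r\mu}\right)^{1/q},\ \left(\frac{(1-r)\gamma}{r\phi}\right)^{1/q}\right\},\qquad R=\max\left\{\frac1n,\ \frac{\phi}{(1-r)\mu},\ \frac{\phi+\gamma\chi^{-q}}{\mu}\right\},$$

*omitting the last term of the minimum if $\phi=0$. In every equilibrium and for every $\eta>0$,*

$$\Pr\big[\text{the group is unserved or }|\log(\hat\epsilon/\epsilon^\circ)|>\eta\big]\le12R+\frac{4R}{(qr(1-r)\eta)^2}.$$

Under free entry, $\epsilon^\circ$ does not depend on $\mu$, and $R\to0$ as $\mu\to\infty$. For two groups with the same costs and exponent, $\hat\epsilon_B/\hat\epsilon_A$ thus tends to one in probability as both grow, however large $\mu_A/\mu_B$ becomes. This equality comes from leveling down: additional revenue pays for additional firms, and no firm's model improves.

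## 5 Regulation

Absolute error guarantees were studied for a monopolist in [7]. We now impose one on competing firms, which remain free to leave a group. Revenue can never cover an error below $(\gamma_g/\mu_g)^{1/q}$, so the question is how close a regulator can get to that level.

**Corollary 1 (Error Ceilings).**

1. *Under condition (a), with $\mu_g\ge C\phi_g$, no ceiling lowers group $g$'s median error by more than a factor depending on $\kappa$ and $q$.*
2. *In the setting of Theorem 2, fix the exponents and let $n\to\infty$ and $\phi_g/\mu_g\to0$. Choose a common ceiling $\chi$ that is at most every group's unregulated $\epsilon_g^\circ$ and satisfies $\gamma_g/(\mu_g\chi^q)\to0$ for all $g$. Then along any sequence of equilibria, every group is served with probability tending to one, and $\hat\epsilon_g/\chi\to1$ in probability.*

Below the threshold, a ceiling can therefore equalize groups even when their costs differ. In the limit it raises no group's error.

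## 6 Discussion

Whether entry reduces error inequality depends on how strongly a small firm's demand responds to its data. With increasing returns, revenue is spent on accuracy and larger groups receive better models. With decreasing returns, revenue is spread over more entrants and market size stops mattering.

We have not optimized the constants, although Appendix A.1 shows that some constant factor is unavoidable. It also shows that (1) can fail at $\rho=q$ when many firms have unequal data costs. A matching formula for that case remains open. Like [7], we exclude prices and transfer learning between groups.

## A Appendix

### A.1 Additional Models of Competition

The following three models clearly satisfy (D1).

*Proportional demand.* Here $\partial D_i=(\rho/q)D_i(1-D_i)$, which gives (D3). A firm that matches Firm $i$ obtains at least $D_i/(1+D_i)\ge D_i/2$, which gives (D2).

*Winner-take-all demand.* The firms with lowest error split the group equally. Matching one of $k$ tied leaders yields at least $1/(k+1)$, which gives (D2). If $0<D_i<1$ then $\partial D_i=\infty$, so (D3) holds with $r=2$. In [7], this model is given an error tolerance to restore pure equilibria, and inequality then does not depend on market size. Theorem 1 shows that without the tolerance the exponent is $1/q$.

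*Gaussian perception.* A consumer minimizes $\log\epsilon_i-\tau\xi_i$ over active firms, where the $\xi_i$ are independent standard normals and $\tau>0$. If Firm $j$ matches Firm $i$, the two have equal shares and together keep all of $i$'s former customers. This gives (D2).

Condition (D3) is immediate for a sole active firm. Otherwise $D_i=\Pr[F(\xi)\le(\log x_i)/(q\tau)]$, where

$$F(\xi)=\max_{j\ne i\text{ active}}\left(\frac{\log x_j}{q\tau}+\xi_j-\xi_i\right)$$

is $\sqrt2$-Lipschitz. Let $\Phi$ be the normal distribution function. The Gaussian isoperimetric inequality [4] says that the $h$-neighborhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+h)$. Hence $\partial D_i\ge I(D_i)/(\sqrt2q\tau)$, where $I=\Phi'\circ\Phi^{-1}$. The ratio $I(p)/(p(1-p))$ is positive and continuous on $(0,1)$, and tends to infinity at both ends. So (D3) holds with $r=2$ and a $\kappa$ depending only on $q\tau$.

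*Existence.* Investments above $1$ lose money, so we may restrict actions to $\{0\}\cup[\ell,1]$. Games with compact metric action spaces and continuous payoffs have mixed Nash equilibria [11]. This covers proportional and Gaussian demand. The next example covers winner-take-all demand with identical firms.

*Constant factors are unavoidable.* Take winner-take-all demand and identical firms. Adapting [2], let $k\ge2$ firms independently draw investments from the distribution function $(f+\max\{x,\ell\})^{1/(k-1)}$ on $[0,1-f]$, and let the others stay out. An investment $y\in[\ell,1-f]$ wins with probability $f+y$ for one of the $k$ firms, and with no greater probability for an outsider. So this is a Nash equilibrium. For small $f$ and $\ell$, the median winning investment is $2^{-(k-1)/k}-f$, which varies with $k$.

*Equal data costs are needed at the threshold.* Let $\rho=q$, $f_i=f\le1/4$ and $\ell\le1/4$. Give two firms $c_i=1$ and the rest $c_i=2$. Let the two invest $1/4$ each, which are mutual best responses. An entrant would earn at most $y/(y+1/2)-2y<0$, so this is an equilibrium. Investment stays at $1/4$ even as $s\to0$.

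*Theorem 1 fails for coarse correlated equilibria,* in which only constant deviations are considered. Take identical firms, $\rho=q$, $\ell\le f\le1/8$ and $n\ge4/f$. Let a uniformly random pair of firms invest $1/2-f$ each, so that all profits are zero. A constant deviation $y$ earns at most

$$\frac{y}{y+1-2f}-y+\frac2n-f\le\left(1-\sqrt{1-2f}\right)^2-\frac f2\le4f^2-\frac f2\le0.$$

Active firms invest at least $3/8$, while $s=\sqrt f$.

### A.2 Deferred Proofs

Profits add across groups, and a firm may deviate in one group alone. So an equilibrium induces an equilibrium in each group, and we fix one group. Below, $C$ denotes constants depending only on $\kappa$ unless stated otherwise.

Write $p_i=D_i(x)$ and $a_i=\mathbb E[p_i\mid x_i]$. Let $X$ be the investment of the firm serving a random consumer, with $X=0$ if there is none. Then $\hat\epsilon=(\ell/X)^{1/q}$ when $X>0$. The definition of $z$ gives

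$$\max\{f,\ 1-1/r\}\le z\le s\le1,\qquad f\le s(1-r+rs).\tag{2}$$

**Lemma 3 (Conditional Optimality).** *Almost surely on $\{x_i>0\}$,*

$$a_i\ge f_i+c_ix_i,\qquad c_ix_i\ge\mathbb E[\partial D_i\mid x_i].$$

*In particular $x_i\le a_i\le1$. Under proportional demand, almost surely on $\{x_i>\ell\}$,*

$$c_ix_i=(\rho/q)\,\mathbb E[p_i(1-p_i)\mid x_i].$$

*Proof.* Let $B\subset[\ell,\infty)$ be a bounded Borel set. Exiting whenever $x_i\in B$ is unprofitable, which gives the first inequality. Multiplying $x_i$ by $1+1/k$ whenever $x_i\in B$ is also unprofitable, so

$$\mathbb E\left[k\big(D_i((1+1/k)x_i,x_{-i})-p_i\big)\mathbf 1_{x_i\in B}\right]\le\mathbb E[c_ix_i\mathbf 1_{x_i\in B}].$$

The integrand on the left is nonnegative, so Fatou's lemma gives the second inequality. If $\inf B>\ell$, the firm may also multiply by $1-1/k$ for large $k$. Under proportional demand the difference quotients are bounded, and dominated convergence gives the reverse inequality. □

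*Proof of Lemma 1.* We will show that

$$\Pr[X\le t]\le C(t/s+f)\qquad\text{for all }t\ge\ell.\tag{3}$$

If $T\epsilon^*\le1$, the lemma is (3) with $t=sT^{-q}\ge\ell$. If $T\epsilon^*>1$, the probability in the lemma is zero.

Fix $t\ge\ell$ and let $S=\{i:0<x_i\le t\}$. Define

$$N(t)=\mathbb E|S|,\qquad G(t)=\mathbb E\sum_{i\in S}p_i,\qquad m=\max_{i\in S}p_i,$$

with $m=0$ if $S$ is empty. Let $A$ be the event that $m\ge1/4$ or no firm is active.

**Step 1: a firm with low investment rarely has a large share.** We use an escalation deviation in the spirit of [16]. Let $L=(12\kappa)^\kappa$. Where $0<D_j<1$, the function $\log(D_j/(1-D_j))$ is nondecreasing in $\log x_j$, and by (D3) its derivative is at least $1/\kappa$ almost everywhere. So multiplying an investment by $L$ multiplies these odds by at least $12\kappa$, or yields share one.

By (D1) and (D2), every firm $j$ has $D_j(t,x_{-j})\ge m/\kappa$. Therefore

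$$D_j(Lt,x_{-j})\ge\frac{12m}{1+12m}\ge\min\{3/4,\ 3m\}.\tag{4}$$

Let $b_j\ge0$ be the share that Firm $j$ gains by replacing $x_j$ with $\max\{x_j,Lt\}$. This deviation adds at most $\kappa(f+Lt)$ to its cost, so $\mathbb Eb_j\le C(t+f)$. On $A$, either of Firms 1 and 2 would reach share $3/4$ by deviating, so $b_1+b_2\ge3/2-p_1-p_2\ge1/2$. Thus

$$\Pr[A]\le C(t+f).$$

Off $A$, each $i\in S$ has $p_i\le\frac43p_i(1-p_i)$. By Lemma 3 and (D3), $\mathbb E[p_i(1-p_i)\mid x_i]\le\kappa^2x_i$. Hence

$$\Pr[X\le t]\le C\big(t+f+tN(t)\big).\tag{5}$$

**Step 2: such firms earn little in total.** Off $A$, we claim that $m\le b_j+\kappa p_j$ for every $j$. If $x_j\le t$, then $p_j\le m$, and (4) gives $b_j\ge2m$. If $x_j>t$, then (D2) gives $p_j\ge m/\kappa$.

Averaging over $j$ gives $m\le\bar b+\kappa/n$ off $A$, where $\bar b$ is the average of the $b_j$. Consequently, at every profile,

$$\sum_{i\in S}p_i^2\le m\sum_{i\in S}p_i\le\mathbf 1_A+\bar b+\frac\kappa n\sum_{i\in S}p_i.$$

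For an active firm, Lemma 3 and (D3) give $a_i-f\ge c_ix_i\ge ra_i-\kappa\mathbb E[p_i^2\mid x_i]$. The event $i\in S$ depends only on $x_i$. Summing over $S$ and taking expectations therefore yields

$$fN(t)+(r-1-\kappa^2/n)\,G(t)\le C(t+f).\tag{6}$$

**Step 3: counting firms.** We claim that

$$N(2s)\le C/s\qquad\text{if }\ s\le4\kappa^2/n,\ \text{ or }\ s=\ell,\ \text{ or }\ r-1\le s/2.\tag{7}$$

In the first case, use $N(2s)\le n$. In the second, use $\ell N(2s)\le\mathbb E\sum_ix_i\le1$. If neither applies, then $s=z$, and $r-1\le s/2$ implies

$$f/s=1-r+rs\ge\max\{1-r,\ s/2\}>0.$$

Now (6) at $t=2s$ gives $fN(2s)\le\max\{1-r,0\}+Cs\le Cf/s$, proving (7). In all three cases, (5) and (7) give (3) for $t\le2s$. For $t>2s$, (3) is trivial.

In the remaining case, $r-1>s/2$ and $\kappa^2/n<s/4$. Then (6) gives

$$fN(t)+(s/4)\,G(t)\le C(t+f).$$

If $t\ge f$, we get $G(t)\le Ct/s$, and (3) follows from $\Pr[X\le t]\le\Pr[A]+G(t)$. If $t<f$, we get $N(t)\le C$, and (3) follows from (5). □

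*Proof of Lemma 2.* It suffices to show $\Pr[X\le Cs]\ge3/4$.

**Condition (a).** By (1) and (2), $s\ge1/(\kappa+1)$. By Lemma 3, $X\le1$ almost surely.

**Condition (b).** Some Firm $j$ has expected profit at most $1/n\le s$. It does not gain by always investing $s$, so

$$\mathbb ED_j(s,x_{-j})\le s+\kappa f+\kappa s\le3\kappa s.$$

Fix $T\ge1$, and let $B$ be the event that some firm $i$ has $x_i>Ts$ and $p_i\ge x_i/2$. For that firm, $D_j(x_i,x_{-j})\ge p_i/\kappa$, by (D2) if $j\ne i$ and trivially otherwise. So on $B$, condition (b) gives

$$D_j(s,x_{-j})\ge\frac1\kappa\left(\frac s{x_i}\right)^{1-1/\kappa}\frac{x_i}{2\kappa}\ge\frac{sT^{1/\kappa}}{2\kappa^2}.$$

Hence $\Pr[B]\le6\kappa^3T^{-1/\kappa}$. Using $x_i\le a_i$,

$$\Pr[X>Ts]\le\Pr[B]+\tfrac12\mathbb E\sum_ix_i\mathbf 1_{x_i>Ts}\le\Pr[B]+\tfrac12\Pr[X>Ts].$$

Taking $T=(48\kappa^3)^\kappa$ gives $\Pr[X>Ts]\le1/4$.

**Condition (c).** Here $c_i=1$. Since $X\le1$, we may assume $s<1/2$. Then $r<2$ by (2), so $r=\rho/q$. Define the spending measure and the revenue not spent on data by

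$$\nu(B)=\mathbb E\sum_ix_i\mathbf 1_{x_i\in B},\qquad\sigma=1-\nu([\ell,1])\ge0.$$

Put $\delta=|1-r|$ and $\Delta=\delta+s$. By (2), $f\le2s\Delta$. We derive two inequalities for $\nu$.

First, if $x_i>\ell$, then Lemma 3 and Jensen's inequality give $x_i\le ra_i(1-a_i)$. Thus $a_i\ge x_i/r+a_i^2\ge x_i/r+x_i^2$, and so $a_i-x_i\ge x_i^2-\Delta x_i$. This last inequality also holds when $x_i=\ell\le s$, since its right side is then nonpositive. Summing over firms and taking expectations,

$$\int x\,d\nu\le\sigma+\Delta.\tag{8}$$

Second, some firm has expected profit at most $\sigma/n\le\sigma s$. Consider its constant deviation to $y=ks$, where $k\in\{2,4\}$. With $W=\mathbb E\sum_ix_i^r=\int x^{r-1}d\nu$, Jensen's inequality gives

$$\frac{y^r}{y^r+W}\le y+\kappa f+\sigma s.$$

Rearranging,

$$y^{1-r}W\ge\frac{y}{y+\kappa f+\sigma s}-y\ge1-\frac{\kappa f+\sigma s}{y}-y.$$

Subtracting the total mass $1-\sigma$ of $\nu$ yields

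$$\int\left[\left(\frac{x}{ks}\right)^{r-1}-1\right]d\nu\ge\left(1-\frac1k\right)\sigma-C\Delta.\tag{9}$$

We next show that, for some $C_1=C_1(\kappa)\ge1$ and all $h\ge1$ with $\delta h\le1$,

$$\sigma\le C_1\Delta,\qquad\nu(\{x>2e^hs\})\le C_1/h.\tag{10}$$

Suppose $r>1$. By (2), $\delta\le rs\le2s$, so $\Delta\le3s$. Take $k=4$. The integrand in (9) is at most $\delta x/(4s)\le x/2$, so (8) gives $\frac34\sigma-C\Delta\le\frac12(\sigma+\Delta)$. Hence $\sigma\le C\Delta$ and $\int x\,d\nu\le Cs$. Markov's inequality gives (10).

Suppose $r\le1$, and take $k=2$. For $x\le2s$, the integrand in (9) is at most $2s\delta/x$. By (7), this range contributes at most $2s\delta N(2s)\le C\delta$. Therefore

$$\frac\sigma2+\int_{x>2s}\left[1-(2s/x)^\delta\right]d\nu\le C\Delta.$$

In particular $\sigma\le C\Delta$. Adding (8) gives

$$\int_{x>2s}\left[1-(2s/x)^\delta+x\right]d\nu\le C\Delta.$$

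This integrand is nonnegative. For $x>2e^hs$ it is at least $1-e^{-\delta h}+hs\ge h\Delta/2$. So (10) holds in this case too.

Finally, set $h=8C_1$ and $\delta_0=1/(16C_1)$. If $\delta\le\delta_0$ and $s\le\delta_0$, then $a_i\ge x_i$ and (10) give

$$\Pr[X\le2e^hs]\ge\nu(\{x\le2e^hs\})\ge1-\tfrac18-\tfrac18=\tfrac34.$$

If $s>\delta_0$ or $r>1+\delta_0$, then $s\ge\delta_0/2$, and $X\le1$ suffices. If $r<1-\delta_0$, then $D_i(\lambda x_i,x_{-i})\le\lambda^rD_i(x)$, so condition (b) holds with $\kappa$ replaced by $\max\{\kappa,1/\delta_0\}$. □

*Proof of Theorem 1.* Constants here may also depend on $q$. For $T$ and $\mu/\phi$ larger than a suitable constant, Lemma 1 gives $\Pr[\hat\epsilon\ge T\epsilon^*]\le1/4$. With Lemma 2, this bounds every median on both sides. Dividing the bounds for two groups gives the ratio.

Lemma 2 also gives the lower bound on the mean. For $q>1$, Lemma 1 gives

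$$\mathbb E\hat\epsilon\le\epsilon^*+C\int_{\epsilon^*}^1\left[(\epsilon^*/v)^q+f\right]dv\le\left(1+\frac C{q-1}\right)\epsilon^*+Cf.\qquad\square$$

*Proof of Theorem 2.* We sum the incentive constraints for one benchmark action, as is done for socially concave games [8]. The entry cost requires a particular choice of benchmark.

We may assume $R\le1/4$, since otherwise the bound is trivial. The minimum investment is now $\ell_\chi=\gamma/(\mu\chi^q)$, and $R=\max\{1/n,\ f/(1-r),\ f+\ell_\chi\}$. Let

$$y=\max\{\ell_\chi,\ rR\}=\max\left\{\ell_\chi,\ \frac rn,\ \frac{rf}{1-r}\right\}.$$

The two expressions agree because $r(f+\ell_\chi)$ is a convex combination of $\ell_\chi$ and $rf/(1-r)$. Investment $y$ produces error $\epsilon^\circ$.

Put $u=R-y-f$. The definition of $R$ gives $u\ge0$, with equality if $R=f/(1-r)$ or $R=f+\ell_\chi$. So $u>0$ forces $R=1/n$, and in every case $nu=u/R$.

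For active firms define

$$v_i=x_i/y,\qquad\psi_i=R(rv_i+1-r-v_i^r)\ge0,\qquad w=R\sum_iv_i^r,$$

with sums taken over active firms. Either $y=rR$, or $y=\ell_\chi>rR$ and $v_i\ge1$. In both cases $x_i-y\ge rR(v_i-1)$, which is equivalent to $f+x_i\ge\psi_i+Rv_i^r-u$. Total expected profit $\Pi$ therefore satisfies

$$\Pi\le1+u/R-\mathbb Ew-\mathbb E\sum_i\psi_i.$$

Each firm can secure zero by staying out. It can also secure at least $\mathbb E[R/(R+w)]-R+u$ by always investing $y$. Since $n\ge1/R$,

$$\Pi\ge\mathbb E\frac1{R+w}-1+u/R.$$

Combining the two bounds gives

$$\mathbb E\sum_i\psi_i+\mathbb E\frac{(w+R-1)^2}{w+R}\le R.\tag{11}$$

If $w<1/2$, the fraction in (11) is at least $1/12$. So $\Pr[w<1/2]\le12R$. This event includes the event that the group is unserved.

If $w\ge1/2$, then $p_i=Rv_i^r/w\le2Rv_i^r$. Writing $h=\log v_i$, we have

$$\frac{\psi_i}{Rv_i^r}=re^{(1-r)h}+(1-r)e^{-rh}-1\ge\tfrac12r^2(1-r)^2h^2.$$

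Indeed, the middle expression and its derivative vanish at $h=0$, and its second derivative is at least $r^2(1-r)^2$ everywhere.

A firm with $|\log(\epsilon_i/\epsilon^\circ)|>\eta$ has $|h|>q\eta$. When $w\ge1/2$, its share is therefore at most $4\psi_i/(qr(1-r)\eta)^2$. Summing over these firms and applying (11) completes the proof. □

*Proof of Corollary 1.* The exit argument in Lemma 3 is valid under any ceiling. It gives $X\le1$, so $\hat\epsilon\ge(\gamma/\mu)^{1/q}$ almost surely. Under (a) we have $s\ge1/(\kappa+1)$, so Theorem 1 bounds the unregulated median by a constant multiple of $(\gamma/\mu)^{1/q}$. This proves the first claim.

For the second, the hypotheses give $\epsilon_g^\circ=\chi$ and $R_g\to0$ for every group, and Theorem 2 applies. □
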